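# Rigidity of game-theoretic feature explanations: marginal and conditional Shapley values differ by the distance to independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal and conditional Shapley explanations coincide when the features, or the groups formed from them, are independent. We prove the converse in sharp quantitative form. For any feature that is not almost constant, the largest mean difference between its two explanations over all bounded models equals, up to universal constant factors, the total variation distance from the data distribution to the nearest product measure. The constants do not depend on the number of features, and nothing is assumed about the distribution. The same holds for group explanations under any partition. The result does not reduce to off-manifold effects: there are strongly dependent distributions on which the points queried by the marginal Shapley value are almost indistinguishable from data. The proof shows instead that the marginal operator is nearly self-adjoint only under near independence.

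**keywords**: ML interpretability, explanation operator, Shapley value, feature grouping, product measure, reversibility.

## 1 Introduction

A game-theoretic explainer distributes the output of a model $f$ among the features $X=(X_1,\dots,X_n)$ by applying a game value to a set function on $N=\{1,\dots,n\}$. The usual value is the Shapley value [2]. The usual set functions are the conditional and marginal games

$$v^{CE}(S)=\mathbb E[f(X)\mid X_S],\qquad v^{ME}(S)=\mathbb E[f(x_S,X_{-S})]\big|_{x_S=X_S}.$$

The first is described as true to the data and the second as true to the model [3], and the choice between them has been debated at length [4, 5].

Miroshnikov, Kotsiopoulos, Filom and Ravi Kannan [1] treat the two explanations as linear operators on models and propose to remove the choice by grouping. They show that the operators agree on independent groups. They also bound the difference by $\max_S\|r_S-1\|_\infty$, where $r_S$ is the density of $P_{X_S}\otimes P_{X_{-S}}$ with respect to $P_X$. Three issues remain.

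(i) The condition is only sufficient. The bound is infinite for Gaussian features with any nonzero correlation, so it does not identify what governs the difference.

(ii) A Shapley value averages $2^n$ coalitions with signs. Dependence might cancel in this average, and then the explanations could be unified without independent groups.

(iii) A converse whose constants grow with $n$ would say little about high-dimensional data.

This article resolves all three. Write $\mathcal E_i^{ME}f$ and $\mathcal E_i^{CE}f$ for the two Shapley values of feature $i$. Let $d(P)$ be the total variation distance from the law $P$ of $X$ to the set of product measures, and let $\kappa_i=1-\max_u\mathbb P(X_i=u)$.

**Main Theorem.** *There is a universal constant $c>0$ such that, for every $n$, every $P$ and every $i$,*

$$c\,\kappa_i\,d(P)\ \le\ \sup_{|f|\le1}\mathbb E\big|\mathcal E_i^{ME}f-\mathcal E_i^{CE}f\big|\ \le\ 6\,d(P).$$

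For a continuous feature $\kappa_i=1$. Thus, if the two explanations of a single continuous feature agree to within $\varepsilon$ for all models bounded by one, then all $n$ features are jointly independent to within $O(\varepsilon)$.

**Summary of key technical results**

- The lower bound holds when $\mathcal E_i^{CE}$ is replaced by any self-adjoint operator; see Theorem 3.1.
- Form a hybrid by replacing a random set of entries of one observation with those of another. We prove that the failure of this step to be reversible is of exact order $d(P)$; see Theorem 3.2. Approximate invariance of $P$ under the step does not suffice; see Examples 5.2 and 5.3.
- For any grouping, the gap between marginal and conditional group explanations is governed in the same way by the distance to independence of the groups; see Corollary 4.1.
- For Gaussian features with correlation matrix $R$, every feature has a gap of order $\min\{1,\|R-I\|_F\}$; see Example 5.1.

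**Structure of the paper.** §2 fixes notation and reviews earlier work. §3 states the main results and derives them from three auxiliary statements. §4 treats group explainers, §5 gives examples, and §6 concludes. The appendix proves the auxiliary statements.

## 2 Preliminaries

### 2.1 Notation and hypotheses

Each $X_i$ takes values in a standard Borel space $\Omega_i$, so a feature may itself be a vector. We put $\Omega=\prod_i\Omega_i$ and $-S=N\setminus S$. Models are bounded Borel functions on $\Omega$.

For a signed measure $\mu$, we write $\mu(f)=\int f\,d\mu$ and $\|\mu\|=\sup_{|f|\le1}\mu(f)$. Its marginal on $S$ is $\mu_S$. We set

$$d(P)=\inf\{\|P-Q\|:\ Q=Q_1\otimes\dots\otimes Q_n\text{ a product of probability measures}\}.$$

Comparing both measures with $Q$ gives

$$\|P-P_S\otimes P_{-S}\|\le3\,d(P),\qquad S\subseteq N.\tag{2.1}$$

A *coarsening* of $P$ is the law obtained by applying a map to each feature separately. A function is *additive* if it is a sum of functions of single features.

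### 2.2 Explainability and game theory

A *$p$-random* set contains each index independently with probability $p$. A *Shapley-random* set is $p$-random with $p$ uniform on $[0,1]$. Such a set has the same law as its complement, and it separates two given indices with probability $1/3$.

By Owen's formula [15], the Shapley value is $\varphi_i[N,v]=\mathbb E_S[v(S\cup\{i\})-v(S)]$, where $S$ is a Shapley-random subset of $N\setminus\{i\}$. We put $\mathcal E_i^{ME}f=\varphi_i[N,v^{ME}]$ and $\mathcal E_i^{CE}f=\varphi_i[N,v^{CE}]$.

**Definition 2.1 (gap and skewness).** For $i\in N$, let

$$\Delta_i(P)=\sup_{|f|\le1}\mathbb E\big|\mathcal E_i^{ME}f-\mathcal E_i^{CE}f\big|,$$

$$\operatorname{skew}_i(P)=\sup_{|f|,|g|\le1}\big|\mathbb E[g(X)\,\mathcal E_i^{ME}f]-\mathbb E[f(X)\,\mathcal E_i^{ME}g]\big|.$$

The conditional operator is a linear combination of orthogonal projections, so it is self-adjoint [1, Theorem 3.1]. Therefore

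$$\operatorname{skew}_i(P)\le2\Delta_i(P).\tag{2.2}$$

### 2.3 Relevant works

The operator viewpoint and the sufficiency of independent groups are taken from [1]. Aas, Jullum and Løland [6] observed that grouping reduces the disagreement, and Herbinger et al. [7] reduce it by partitioning the feature space. Slack et al. [9] exploit the fact that marginal explanations query the model away from the data. Mohseni, Raff and Gaur [8] note that a coalition which depends on its complement produces such queries.

The closest mathematical result is the product test of Harrow and Montanaro [10]; see [11] for its optimal analysis and [12] for the related swap norm. Applied to $\sqrt P$, it shows that a law which nearly factorizes across most splits $(S,-S)$ is nearly a product. That hypothesis allows a different test function for each split. In our problem the model is fixed first and the split is averaged out, so the hypothesis is not available.

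Averaging $P_S\otimes P_{-S}$ over $S$ is the recombination map of population genetics [13, 14]. With uniform weights it gives the measure $\tilde P_X$ of [1]. Its exact fixed points are the product measures, but §5 shows that its approximate fixed points can be almost singular to all of them.

Our proof uses the splitting lemma of Kadec and Pełczyński [16] and a qualitative form of the Friedgut–Kalai–Naor theorem [17, 18]. Both are proved below. Lemma 3.1 is related in spirit to the presence of non-real spectrum for the Ornstein–Uhlenbeck semigroup on $L^1$ [19].

## 3 Conditional and marginal game operators

### 3.1 The size of the gap

**Theorem 3.1 (rigidity).** *There is a universal $c>0$ such that, for every $n$, $P$ and $i$,*

$$c\,\kappa_i\,d(P)\le\tfrac12\operatorname{skew}_i(P)\le\Delta_i(P)\le6\,d(P).$$

*Proof.* See §3.3.

**Remark 3.1.** The factor $\kappa_i$ is needed. Two variables with the law of $X_i$ differ with probability at most $2\kappa_i$. Hence each explanation has mean absolute value at most $4\kappa_i$, and $\Delta_i\le8\kappa_i$.

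**Remark 3.2.** Inequality (2.2) uses only self-adjointness. The lower bound therefore also holds for the difference between $\mathcal E_i^{ME}$ and any linear game value of the conditional game. It holds a fortiori in the $L^2$ norms of [1].

### 3.2 Reversibility of hybrid sampling

For signed measures $\mu,\nu$ on $\Omega$ and a Shapley-random $S\subseteq N$, define

$$\mathcal J_{\mu,\nu}(g,f)=\mathbb E_S\iint g(x)f(x_S,y_{-S})\,\mu(dx)\,\nu(dy),$$

$$\mathcal A_{\mu,\nu}(g,f)=\mathcal J_{\mu,\nu}(g,f)-\mathcal J_{\mu,\nu}(f,g).$$

The norm of such a form is its supremum over $|f|,|g|\le1$. Thus $\|\mathcal A_{\mu,\nu}\|\le2\|\mu\|\|\nu\|$.

Put $a(P)=\|\mathcal A_{P,P}\|$. This quantity vanishes on product measures and does not increase under coarsening. Let $\hat P=\mathbb E_S[P_S\otimes P_{-S}]$ be the law of a hybrid. Taking $g=1$ gives

$$\|\hat P-P\|\le a(P).\tag{3.1}$$

**Theorem 3.2 (reversibility).** *There is a universal $C$ such that $d(P)/C\le a(P)\le4\,d(P)$ for all $n$ and $P$.*

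We prove this first near a product measure, by linearization. We then reach an arbitrary $P$ by refining its features one value at a time.

In the next three statements $\Omega$ is finite and $Q$ is a product probability measure. The Markov operator $T_w$ keeps each coordinate with probability $w$ and otherwise redraws it from $Q_i$. Set

$$K_b=\int_0^1b\,w^{b-1}T_w\,dw\quad(b=1,2),\qquad \operatorname{def}_b(\mu)=\sup_{|f|,|g|\le1}|\mu(gK_bf)-\mu(fK_bg)|.$$

Note that $\operatorname{def}_1(\mu)=\|\mathcal A_{\mu,Q}\|$.

**Lemma 3.1 (independent background).** *There is a universal $C_0$ such that every signed measure $\mu$ satisfies*

$$\|\mu-\mu(\Omega)Q\|\le C_0\operatorname{def}_b(\mu),\qquad b=1,2.$$

*Proof.* See Appendix A.2.

Let $Q^{i,u}=\delta_u\otimes Q_{-i}$, and let $\mathcal T_Q$ be the linear span of the measures $Q^{i,u}-Q$. It contains $hQ$ for every additive $h$ with $Q(h)=0$.

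The linearization of $\mathcal A_{P,P}$ at $Q$ is $\mathcal D_\nu=\mathcal A_{\nu,Q}+\mathcal A_{Q,\nu}$. It vanishes for $\nu\in\mathcal T_Q$, because $Q+t(Q^{i,u}-Q)$ is a product measure for $0\le t\le1$.

**Proposition 3.1 (linearized rigidity).** *There is a universal $C_1$ such that every signed measure with $\nu(\Omega)=0$ satisfies*

$$\operatorname{dist}(\nu,\mathcal T_Q)\le C_1\|\mathcal D_\nu\|.$$

*Proof.* See Appendix A.3.

**Lemma 3.2 (refinement).** *If $P'$ is obtained from $P''$ by merging two values of one feature, then*

$$d(P'')\le6\,d(P')+12\sqrt{a(P'')+3\,d(P')}.$$

*Proof.* See Appendix A.4.

*Proof of Theorem 3.2.* The upper bound follows by comparing $\mathcal A_{P,P}$ with $\mathcal A_{Q,Q}=0$. For the lower bound we may assume that $\Omega$ is finite, by Appendix A.5.

*Local estimate.* Choose $Q$ attaining $\eta=d(P)$, and put $\nu=P-Q$. Every element of $\mathcal T_Q$ has the form $\alpha=\sum_i\rho_i\otimes Q_{-i}$ with $\rho_i(\Omega_i)=0$.

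Suppose first that each $\rho_i$ is nonnegative outside the support of $Q_i$. For small $t>0$, the measure $\bigotimes_i(Q_i+t\rho_i)=Q+t\alpha+O(t^2)$ is a product probability. The convex function $t\mapsto\|\nu-t\alpha\|$ therefore has nonnegative right derivative at $0$, and so $\|\nu-\alpha\|\ge\eta$.

For general $\alpha$, let $\beta$ be the sum of the negative parts $\rho_i(u)^-$ over the pairs with $Q_i(u)=0$. The corresponding measures $Q^{i,u}$ have disjoint supports. On each such support, $\alpha=\rho_i(u)Q^{i,u}$ and $\nu\ge0$. Hence $\beta\le\|\nu-\alpha\|$.

Adding the measures $\rho_i(u)^-(Q^{i,u}-Q)$ moves $\alpha$ by at most $2\beta$ and returns us to the first case. Thus $\eta\le3\operatorname{dist}(\nu,\mathcal T_Q)$.

Since $\mathcal A_{P,P}=\mathcal D_\nu+\mathcal A_{\nu,\nu}$, Proposition 3.1 gives $\eta\le3C_1(a(P)+2\eta^2)$. Consequently

$$d(P)\le\frac1{12C_1}\quad\Longrightarrow\quad d(P)\le6C_1\,a(P).\tag{3.2}$$

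*Global estimate.* Let $a=a(P)$. Take a chain of coarsenings $P^0,\dots,P^m=P$ in which $P^0$ is a point mass and each step splits one value of one feature in two. All of them satisfy $a(P^j)\le a$.

Suppose $d(P^j)\le6C_1a$, as holds for $j=0$. If $a$ is below a suitable universal constant $a_0>0$, Lemma 3.2 gives $d(P^{j+1})\le1/(12C_1)$. Then (3.2) restores the bound $d(P^{j+1})\le6C_1a$. By induction, $d(P)\le6C_1a$, however long the chain is.

If $a\ge a_0$, then $d(P)\le2\le2a/a_0$. ∎

### 3.3 Proof of Theorem 3.1

For $|f|\le1$, testing against functions of $X_S$ and using (2.1) gives

$$\mathbb E|v^{ME}(S)-v^{CE}(S)|\le\|P_S\otimes P_{-S}-P\|\le3\,d(P).\tag{3.3}$$

Hence $\Delta_i\le6\,d(P)$. The middle inequality is (2.2). For the first inequality we may assume that $\Omega$ is finite, by Appendix A.5, and that $\kappa_i>0$.

Write $X=(U,V)$ with $U=X_i$, and let $(U',V')$ be an independent copy. Let $Z=(V_S,V'_{-S})$, with $S$ Shapley-random in $N\setminus\{i\}$. Put $\varepsilon=\operatorname{skew}_i(P)$. The form

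$$\mathcal B(g,f)=\mathbb E[g(X)\,\mathcal E_i^{ME}f]=\mathbb E\big[g(U,V)\,(f(U,Z)-f(U',Z))\big]$$

is symmetric to within $\varepsilon$ on functions bounded by one.

*Step 1: each event of $U$ is nearly independent of $V$.* For $E\subseteq\Omega_i$, let $\alpha(u)=1_E(u)-\mathbb P(U\in E)$. For a function $G(v)$ we have $\mathcal B(\alpha,G)=0$ and $\mathcal B(G,\alpha)=\mathbb E[G(V)\alpha(U)]$. Therefore

$$\|\mathbb P(U\in E,\ V\in\cdot\,)-\mathbb P(U\in E)\,P_V\|\le\varepsilon.\tag{3.4}$$

*Step 2: the other features are nearly independent.* Choose $E$ with $s:=\operatorname{Var}\alpha(U)\ge2\kappa_i/9$. If the largest atom has mass at least $1/3$, take that atom. Otherwise take a set of mass in $[1/3,2/3]$.

By (3.4), the law of $(1_E(U),V)$ is within $2\varepsilon$ of the product of its two marginals. Replacing both copies by this product gives

$$|\mathcal B(\alpha G,\alpha F)-s\,\mathcal J_{P_V,P_V}(G,F)|\le4\varepsilon,\qquad |F|,|G|\le1.$$

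Thus $a(P_V)\le9\varepsilon/s$. Theorem 3.2 provides a product measure $Q$ with $\eta:=\|P_V-Q\|\le9C\varepsilon/s$.

*Step 3: all of $U$ is nearly independent of $V$.* Let $\pi_u=\mathbb P(U=u)$, and let $\zeta_u$ be independent random signs. Insert $g=\zeta_uG_u(v)$ and $f=\zeta_uF_u(v)$ into $\mathcal B$, where $|F_u|,|G_u|\le1$. Averaging over the signs gives $\mathbb E[G_U(V)F_U(Z)1_{\{U'\ne U\}}]$.

The pairs $(G_u,F_u)$ can be chosen separately for each $u$, so

$$\sum_u\pi_u\|\mathcal A_{P_{V|u},\,\lambda_u}\|\le\varepsilon,\qquad \lambda_u=\mathbb P(U\ne u,\ V\in\cdot\,).$$

By (3.4), $\|\lambda_u-(1-\pi_u)Q\|\le\varepsilon+\eta$. Lemma 3.1 now yields

$$\sum_u\pi_u(1-\pi_u)\|P_{V|u}-Q\|\le C_0(3\varepsilon+2\eta).$$

At most one value has $\pi_u>1/2$, and for it (3.4) gives $\pi_u\|P_{V|u}-Q\|\le\varepsilon+\eta$. Summing over $u$, we obtain $\|P-P_U\otimes Q\|\le C'\varepsilon/\kappa_i$ with $C'$ universal. ∎

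## 4 Group explainers with coalition structures

Let $\mathcal P=\{S_1,\dots,S_m\}$ be a partition of $N$. The quotient game is $v^{\mathcal P}(A)=v(\bigcup_{j\in A}S_j)$. Let $d_{\mathcal P}(P)$ be the distance from $P$ to the laws under which the groups are independent, and put $\kappa_{S_j}=1-\max_u\mathbb P(X_{S_j}=u)$.

**Corollary 4.1 (converse to grouping).** *For every $P$, $\mathcal P$ and $j$,*

$$c\,\kappa_{S_j}\,d_{\mathcal P}(P)\le\sup_{|f|\le1}\mathbb E\big|\varphi_j[v^{ME,\mathcal P}]-\varphi_j[v^{CE,\mathcal P}]\big|\le6\,d_{\mathcal P}(P).$$

*The same bounds hold for the sums over $S_j$ of the Owen values, and of the two-step Shapley values.*

*Proof.* Apply Theorem 3.1 with the groups as features. The sums in question equal the quotient Shapley values, by the quotient game property [1, §4]. ∎

Thus the independence hypothesis of [1, Proposition 4.2] is necessary as well as sufficient.

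**Corollary 4.2 (no cancellation).** *If $\kappa_i>0$, then every coalition $S$ and every $|f|\le1$ satisfy*

$$\mathbb E|v^{ME}(S)-v^{CE}(S)|\le\frac{3\Delta_i(P)}{c\,\kappa_i}.$$

*Moreover, under any partition the gap of every group is at most $6\Delta_i(P)/(c\,\kappa_i)$.*

*Proof.* Combine Theorem 3.1 with (3.3), Corollary 4.1 and $d_{\mathcal P}\le d$. ∎

## 5 Examples

**Example 5.1 (Gaussian features).** Let $P=\mathcal N(0,R)$ with a positive definite correlation matrix $R$. Then, with universal constants,

$$\Delta_i(P)\asymp\min\{1,\|R-I\|_F\}\qquad\text{for every }i.$$

By [20, Theorem 1.1], the distance between centered Gaussians with covariances $\Sigma_1,\Sigma_2$ is of order $\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\}$. This gives the upper bound.

Conversely, suppose $d=d(P)$ is small. The same result and (2.1) give $\|R_{S,-S}\|_F\le Cd\,\|R\|_{op}$ for all $S$. Averaging the squares over $\tfrac12$-random $S$ gives

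$$\|R-I\|_F\le2Cd\,(1+\|R-I\|_F).$$

Hence $\|R-I\|_F=O(d)$, and Theorem 3.1 applies.

In particular, pairwise correlations of size $1/n$ already give every feature a gap of constant order. No fixed threshold on pairwise dependence can certify that a grouping unifies the explanations.

**Example 5.2 (Cauchy factor).** Let $\theta$ be a Cauchy variable of scale $\gamma=n^{-1/4}$, clipped to $[-1,1]$. Given $\theta$, let the features be independent signs with mean $\theta$.

A hybrid over a $p$-random set has the same form, with parameter $p\theta+(1-p)\theta'$. Without clipping, this parameter would have the law of $\theta$. Hence $\|\hat P-P\|\le3\gamma\to0$.

Forcing one index into or out of $S$ changes the law of the hybrid by $O(\mathbb E|\theta|)=o(1)$. Therefore

$$\mathbb E|\mathcal E_i^{ME}f|\le2\,\mathbb E|f(X)|+o(1)\qquad\text{uniformly in }|f|\le1.$$

So bounded models that are close on the data have close marginal explanations.

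However, the sample mean divided by $\gamma$ has a Cauchy limit under $P$, while its variance is at most $n^{-1/2}$ under any product measure. Thus $d(P)\to2$, and every gap $\Delta_i$ stays bounded away from zero. Stability of this kind is possible under strong dependence, whereas unification is not.

**Example 5.3 (fading copy).** Let $X_1,\dots,X_m$ be independent and uniform on $[0,1]$, and let $t$ be uniform on $[0,L]$. Add a vector feature $X_0=(Y_1,\dots,Y_m)$. Given $t$, each $Y_j$ independently equals $X_j$ with probability $e^{-t}$ and is a fresh uniform variable otherwise.

Forming a hybrid replaces $t$ by $t+\log(1/p)$, where $p$ has density $2p$. Hence $\|\hat P-P\|\le1/L$.

Yet $d(P)\to2$ as $m\to\infty$. Indeed, with probability tending to one some $Y_j$ equals $X_j$. Under a product measure this can happen only at atoms, which $P$ does not charge.

Here the dependence shows itself as a slow one-way drift in $t$. Lemma 3.1 is designed to detect such drifts.

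## 6 Conclusion

Up to universal constants and the factor $\kappa_i$, the worst-case disagreement between marginal and conditional Shapley explanations is the total variation distance to independence. Grouping unifies the two explanations exactly to the extent that it makes the groups jointly independent.

The result is a worst case over models, so a particular model may have a much smaller gap. The constant $c$ comes from an argument by contradiction and is not computed. We have not treated the lower bound for marginal values other than the Shapley value.

## Appendix

Until A.5, all spaces are finite.

### A.1 Two facts on product spaces

We have $T_wT_{w'}=T_{ww'}$. The operator $T_w$ is self-adjoint on $L^2(Q)$ and multiplies Hoeffding components of order $r$ by $w^r$.

For a product measure $R$, let $[f]_R$ denote the $L^2(R)$-distance from $f$ to the additive functions.

**Lemma A.1.** *If $R$ is a product probability measure, then so is $RT_w$, and*

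$$\operatorname{Var}_R(T_wf)\le w\operatorname{Var}_{RT_w}(f),\qquad [T_wf]_R^2\le w^2\,(RT_w)(f^2).$$

*Proof.* In one coordinate, $RT_w\ge wR$. Hence $\operatorname{Var}_R(T_wf)=w^2\operatorname{Var}_Rf\le w\operatorname{Var}_{RT_w}f$. The map $T_w:L^2(RT_w)\to L^2(R)$ also preserves constants and means.

The tensor product therefore sends the Hoeffding component indexed by a set $A$ to the component indexed by $A$. It multiplies the squared norm by at most $w^{|A|}$. ∎

**Lemma A.2.** *Consider a sequence of events $B$ in product spaces, with $R(B)\to p\in(0,1)$ and $[1_B]_R\to0$. Then $B$ agrees, up to probability $o(1)$, with an event depending on one coordinate.*

*Proof.* Write $1_B-R(B)=\sum_ih_i+o(1)$ in $L^2$, with centered $h_i$. Split the indices into two sets in any way. Along a subsequence, the two partial sums converge in law to independent centered variables whose sum takes two values.

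A sum of two independent nonconstant variables has at least three points in its support. So one limit is zero and the other has variance $p(1-p)$. By Fatou's lemma, the variance of the first partial sum tends to zero.

If $\max_i\operatorname{Var}h_i$ did not tend to $p(1-p)$, some split would keep both variances bounded below along a subsequence. Hence $1_B$ is close in $L^2$ to a function of one coordinate, which we round. ∎

### A.2 Proof of Lemma 3.1

*Probability measures.* We first show that a probability measure with small $\varepsilon=\operatorname{def}_b(\mu)$ is close to $Q$, uniformly in $\Omega$ and $Q$. The idea is to give each point a remaining lifetime, which $K_b$ decreases at a known rate.

Fix $\phi:\Omega\to[0,1]$, $\delta>0$ and $L>1$, and let $q=Q(\phi)$. Define

$$h_x(t)=T_{e^{-t}}\phi(x),\qquad H_x(t)=\sup_{s\ge t}\int_s^{s+1}h_x,\qquad \tau_\lambda(x)=\int_0^\infty1_{\{H_x(t)>\lambda\}}\,dt.$$

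The function $H_x$ decreases to $q$, so $\tau_\lambda$ is finite for $\lambda>q$.

Let $X\sim\mu$, let $\theta$ be an independent exponential variable of rate $b$, and let $Z\sim\delta_XT_{e^{-\theta}}$. This is one step of $K_b$.

Given $(X,\theta)$, the variable $h_Z(t)$ has mean $h_X(t+\theta)$. By Lemma A.1 its variance is at most $e^{-t}/4$. Therefore

$$\mathbb E|H_Z(t)-H_X(t+\theta)|\le\int_t^\infty\mathbb E|h_Z(s)-h_X(s+\theta)|\,ds\le e^{-t/2}.$$

Integrating over $t\ge L$ and applying Fubini's theorem gives

$$\int_q^\infty\mathbb E\big|(\tau_\lambda(Z)-L)^+-(\tau_\lambda(X)-\theta-L)^+\big|\,d\lambda\le2e^{-L/2}.$$

Choose $\lambda\in(q,q+\delta)$ at which the integrand is at most $2e^{-L/2}/\delta$, and write $\tau=\tau_\lambda$.

Let $\psi(r)=e^{\mathbf ir}\min\{1,r^+/L\}$, where $\mathbf i^2=-1$. This function is $2$-Lipschitz, depends only on $r^+$, and satisfies $|\psi(r-\theta)-e^{-\mathbf i\theta}\psi(r)|\le\theta/L$. For $F=\psi(\tau-L)$ we obtain

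$$\mathbb E|F(Z)-e^{-\mathbf i\theta}F(X)|\le\rho:=4e^{-L/2}/\delta+1/L.$$

The imaginary part of $\mathbb E[\overline{F(X)}F(Z)]$ has absolute value at most $\varepsilon$, by the definition of $\operatorname{def}_b$. On the other hand, $|\operatorname{Im}\mathbb Ee^{-\mathbf i\theta}|=b/(b^2+1)\ge2/5$. Hence

$$\mu(\tau\ge2L)\le\mu(|F|^2)\le\tfrac52(\varepsilon+\rho).$$

Let $\Gamma_k$ be a sum of $k$ independent copies of $\theta$, so that $K_b^k\phi(x)=\mathbb Eh_x(\Gamma_k)$. Let $\xi$ be independent and uniform on $[0,1]$. Then

$$\beta_k:=\mathbb P(\Gamma_k<2L)+\|\operatorname{Law}(\Gamma_k)-\operatorname{Law}(\Gamma_k+\xi)\|\to0\qquad(k\to\infty).$$

If $\tau(x)<2L$, then $H_x(2L)\le\lambda$, and so $K_b^k\phi(x)\le\lambda+\beta_k$. Also $\|\mu K_b-\mu\|\le\varepsilon$, by taking $g=1$. Together these give

$$\mu(\phi)-Q(\phi)\le k\varepsilon+\delta+\beta_k+\tfrac52(\varepsilon+\rho).$$

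Choosing $\delta$, $L$, $k$ and $\varepsilon$ in this order makes the right side arbitrarily small, uniformly in $\phi$.

*The linear bound.* Let $\nu=\mu-\mu(\Omega)Q\ne0$, which has the same defect as $\mu$. Rescale so that $\nu^+$ and $\nu^-$ are probability measures, and put $\varepsilon=\operatorname{def}_b(\nu)$.

Let $E=\{\nu>0\}$. Testing with $1_E$ and $1_{E^c}$ gives

$$\nu^+K_b(E^c)+\nu^-K_b(E)\le\varepsilon.$$

Restricting test functions to $E$, or to $E^c$, then gives $\operatorname{def}_b(\nu^\pm)\le3\varepsilon$.

If $\varepsilon$ were below a certain universal constant, both $\nu^+$ and $\nu^-$ would be within $1/2$ of $Q$. This contradicts $\|\nu\|=2$. The lemma follows by homogeneity. ∎

### A.3 Proof of Proposition 3.1

Suppose the proposition fails. After subtracting a nearest element of $\mathcal T_Q$ and rescaling, we obtain a sequence of triples $(\Omega,Q,\nu)$ with

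$$\nu(\Omega)=0,\qquad\|\nu\|=\operatorname{dist}(\nu,\mathcal T_Q)=1,\qquad\|\mathcal D_\nu\|\to0.$$

We suppress the sequence index and pass to subsequences freely. Errors $o(1)$ are uniform over test functions bounded by one.

Write $K=K_1$. Since $\mathcal D_\nu(1,f)=2\nu(Kf)-\nu(f)$, we have

$$\|2\nu K-\nu\|\to0.\tag{A.1}$$

Call a bounded sequence of measures $\mu$ *diffuse* if $|\mu|(E)\to0$ whenever $Q(E)\to0$. Then $|\mu|(F)\to0$ whenever $0\le F\le1$ and $Q(F)\to0$. In particular $\mu K$ is also diffuse, since $Q(K1_E)=Q(E)$.

**Step 1: splitting.** Let $g_0$ be the density of the absolutely continuous part of $\nu$. Pass to a subsequence on which $Q(|g_0|;|g_0|\le M)$ converges for every integer $M$. Let $M_*\to\infty$ so slowly that $Q(|g_0|;|g_0|\le M_*)$ tends to the supremum of these limits. Then $g_1=g_01_{\{|g_0|\le M_*\}}$ is uniformly integrable. Thus

$$\nu=\sigma^+-\sigma^-+g_1Q,$$

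where $\sigma^\pm\ge0$ are carried by disjoint sets $B^\pm$ with $Q(B^\pm)\to0$, and $g_1=0$ on these sets.

If $f$ and $g$ are supported on a sequence of sets of vanishing $Q$-measure, then $\mathcal A_{Q,\nu}(g,f)=o(1)$. Hence

$$\nu(gKf)=\nu(fKg)+o(1).\tag{A.2}$$

Take $g=1_{B^+}$ and $f=1_E$, where $E\cap B^+=\varnothing$ and $Q(E)\to0$. This gives $\sigma^+K(E)\le\nu^+(E)+o(1)=o(1)$. So $\sigma^+K$ is diffuse outside $B^+$. Likewise, $\sigma^-K$ is diffuse outside $B^-$. Restricting (A.1) to $B^\pm$ now shows that

$$2\sigma^\pm K-\sigma^\pm\ \text{ is diffuse.}\tag{A.3}$$

Steps 2 and 3 prove, for each sign, that

$$\operatorname{dist}(\sigma^\pm-\|\sigma^\pm\|Q,\ \mathcal T_Q)\to0.\tag{A.4}$$

We drop the sign. The claim is trivial if $\|\sigma\|\to0$. Otherwise we pass to a subsequence on which $\|\sigma\|$ is bounded below, and rescale $\sigma$ to a probability measure.

**Step 2: membership in $B$ is inherited through one feature.** For $g$ supported on $B$, (A.2) and (A.3) give

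$$\sigma(gK1_B)=\sigma(Kg)+o(1)=\tfrac12\sigma(g)+o(1).$$

So $2K1_B-1_B$ tends to zero in $L^1(\sigma)$. It also tends to zero in $L^1(Q)$. Since $\sigma K^j-2^{-j}\sigma$ is diffuse, for each fixed $j$ we have

$$\sigma K^j\big(|2K1_B-1_B|\big)\to0,\qquad\sigma K^j(B)\to2^{-j}.\tag{A.5}$$

By telescoping and boundedness, $2^kK^k1_B-1_B\to0$ in $L^2(\sigma K)$ for each fixed $k$.

Let $R_{x,p}=\delta_xT_p$. This is a product measure, and its average over $x\sim\sigma$ and uniform $p$ is $\sigma K$. Also $K^k=\mathbb E\,T_W$, where $W$ is a product of $k$ independent uniform variables and $\mathbb EW^2=3^{-k}$. Lemma A.1 and the Cauchy–Schwarz inequality give

$$\mathbb E_{x,p}\,[2^kK^k1_B]_{R_{x,p}}^2\le4^k\,3^{-k}\,\sigma K^{k+1}(B)\to\tfrac12(2/3)^k.$$

As $k$ is arbitrary, $\mathbb E_{x,p}[1_B]^2_{R_{x,p}}\to0$. Hence, uniformly on sets of $\sigma$-probability $1-o(1)$,

$$\int_0^1[1_B]^2_{R_{x,p}}dp\to0,\qquad\int_0^1R_{x,p}\big(|2K1_B-1_B|\big)\,dp\to0,\qquad K1_B(x)\to\tfrac12.\tag{A.6}$$

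For $Y\sim Q$ and Shapley-random $S$, put

$$e_i(x)=\mathbb P\big(1_B(x_S,Y_{-S})\ne1_{\{i\in S\}}\big).$$

We claim that $\min_ie_i(x)\to0$ along every sequence of points $x$ satisfying (A.6). It suffices to prove this along a further subsequence.

Put $h(p)=R_{x,p}(B)$ and $G(p)=\int_0^ph$. By (A.6), $h-2G/p\to0$ in $L^1$ and $G(1)\to1/2$. Since $(G/p^2)'=(h-2G/p)/p^2$, it follows that $h(p)\to p$ in $L^1$.

For $p'<p$, let $Z_p\sim R_{x,p}$, and obtain $Z_{p'}$ from $Z_p$ by applying $T_{p'/p}$. The pair has independent coordinates. Along a subsequence, (A.6) and Lemma A.2 give the following for almost all $p$ and almost all pairs $p'<p$:

- $\mathbb P(Z_p\in B)\to p$;
- $\{Z_p\in B\}$ agrees up to probability $o(1)$ with $\{Z_{p,i_p}\in E_p\}$, for some index $i_p$ and set $E_p$;
- $\mathbb P(Z_{p'}\in B,\ Z_p\notin B)\to0$.

If $i_p\ne i_{p'}$ infinitely often, independence would give the last probability the limit point $p'(1-p)>0$. So $i_p=i_{p'}$ eventually. By Fubini's theorem, a single sequence of indices $i$ serves almost every $p$.

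Coordinate $i$ is redrawn between $p$ and $p'$ with probability $1-p'/p$. The last probability is therefore at least $(1-p)(1-p'/p)Q_i(E_{p'})-o(1)$. Hence $Q_i(E_{p'})\to0$.

Since $\mathbb P(Z_{p',i}\in E_{p'})\to p'$, we must have $x_i\in E_{p'}$ eventually. Thus, up to probability $o(1)$, the event $Z_{p'}\in B$ occurs exactly when coordinate $i$ has been kept. Dominated convergence proves the claim.

Let $\ell(x)$ be an index minimizing $e_i(x)$. We have shown that

$$\int e_{\ell(x)}(x)\,\sigma(dx)\to0.\tag{A.7}$$

**Step 3: given that feature, the others have law close to $Q$.** Let $X\sim\sigma$, and let $Z_1,Z_2$ be two successive steps of $K$, with kept sets $S_1,S_2$. With probability $1-o(1)$:

- $Z_1\in B$ exactly when $\ell(X)\in S_1$, by (A.7).
- $Z_2\in B$ exactly when $\ell(X)\in S_1\cap S_2$. This also follows from (A.7), because $S_1\cap S_2$ is $p$-random with $p$ having a fixed density.
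- If $Z_1\in B$, then $Z_2\in B$ exactly when $\ell(Z_1)\in S_2$. Indeed, the law of $Z_1$ restricted to $B$ is $\sigma/2+o(1)$, by (A.3).

The set $S_2$ is independent of $(X,S_1,Z_1)$ and separates distinct indices with probability $1/3$. Hence, up to probability $o(1)$, the event $\ell(X)\in S_1$ implies $\ell(Z_1)=\ell(X)$.

Let $B_{i,u}=\{x\in B:\ell(x)=i,\ x_i=u\}$. Write the restriction of $\sigma$ to this set as $\delta_u\otimes\sigma_{i,u}$. Given test functions $f_{i,u}$ and $g_{i,u}$ of $x_{-i}$, define $f=f_{i,u}$ and $g=g_{i,u}$ on $B_{i,u}$, and $f=g=0$ outside $B$. The preceding observations give

$$\sigma(gKf)=\tfrac12\sum_{i,u}\sigma_{i,u}(g_{i,u}K_2f_{i,u})+o(1).$$

Here $K_2$ acts on the coordinates other than $i$. It appears because $p$ has density $2p$ given $i\in S_1$.

By (A.2), $\sum_{i,u}\operatorname{def}_2(\sigma_{i,u})\to0$. Lemma 3.1 gives

$$\Big\|\sigma-\sum_{i,u}\|\sigma_{i,u}\|\,Q^{i,u}\Big\|\to0,$$

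which proves (A.4).

**Step 4: the remainder is additive across a random split.** Let $\gamma=g_1-Q(g_1)$. It is centered and uniformly integrable, with $\|\gamma\|_1\le2$. By (A.4), $\nu-\gamma Q$ is within $o(1)$ of $\mathcal T_Q$. Therefore

$$\|\mathcal D_{\gamma Q}\|\to0,\qquad\operatorname{dist}(\gamma Q,\mathcal T_Q)\to1.\tag{A.8}$$

Write $\gamma_A=\mathbb E_Q[\gamma\mid x_A]$. Now let $X,Y\sim Q$ be independent, let $S$ be Shapley-random, and let $Z=(X_S,Y_{-S})$. Put

$$D=\gamma(X)-\gamma(Z),\qquad\bar D=\gamma_{-S}(X)-\gamma_{-S}(Z)=\mathbb E[D\mid S,X_{-S},Y_{-S}].$$

The pair $(X,Z)$ is exchangeable given $S$, so

$$\mathcal D_{\gamma Q}(g,f)=\mathbb E[g(X)f(Z)(D-\bar D)].$$

On any fixed square, $\arctan(s-t)$ is uniformly approximated by step functions on a finite grid. Apply (A.8) to indicators of grid intervals for $\gamma(X)$ and $\gamma(Z)$, and use uniform integrability outside the square. This gives $\mathbb E[(D-\bar D)\arctan D]\to0$.

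Also $\mathbb E[(D-\bar D)\arctan\bar D]=0$. Hence

$$\mathbb E\big[(D-\bar D)(\arctan D-\arctan\bar D)\big]\to0.$$

The integrand is nonnegative and vanishes only when $D=\bar D$. Tightness and uniform integrability therefore give $\mathbb E|D-\bar D|\to0$. Conditioning on $(X,S)$ yields

$$\mathbb E_S\|\gamma-\gamma_S-\gamma_{-S}\|_1\to0.\tag{A.9}$$

**Step 5: the remainder is close to an additive function.** Fix $\delta=1/100$. Choose $M\ge12$ such that $Q(|\gamma|;E)\le\delta$ whenever $Q(E)\le6/M$.

Take $k$ independent Shapley-random sets, and let $A_1,\dots,A_{2^k}$ be the cells they generate. Given the cells, the variables $\xi_r=\gamma_{A_r}$ are independent and centered. Put $\Sigma_j=\sum_{r\le j}\xi_r$ and $\Sigma=\Sigma_{2^k}$.

Conditioning on $x_A$ shows that $\|\gamma_A-\gamma_{A\cap S}-\gamma_{A\setminus S}\|_1\le\|\gamma-\gamma_S-\gamma_{-S}\|_1$. So, for fixed $k$, (A.9) shows that $\|\gamma-\Sigma\|_1\le\delta$ with probability $1-o(1)$. Call such a partition good.

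For a good partition, Doob's inequality shows that $E=\{\max_j|\Sigma_j|>M/2\}$ has probability at most $6/M\le1/2$. The events

$$F_r=\{\max_{j<r}|\Sigma_j|\le M/2,\ |\xi_r|>M\}$$

are disjoint subsets of $E$, and $|\Sigma_r|\ge|\xi_r|/2$ on $F_r$. By independence and the martingale property,

$$\sum_rQ(|\xi_r|;|\xi_r|>M)\le4\sum_rQ(|\Sigma_r|;F_r)\le4\,Q(|\Sigma|;E)\le8\delta.$$

Let $\Sigma'$ be the sum of the variables $\xi_r1_{\{|\xi_r|\le M\}}$, each centered. Then $\|\gamma-\Sigma'\|_1\le17\delta$, so $\|\Sigma'\|_1\le3$.

With $V=\operatorname{Var}\Sigma'$, Hölder's inequality gives

$$V^3\le\|\Sigma'\|_1^2\,\|\Sigma'\|_4^4\le9(3V^2+4M^2V).$$

Thus $V\le C_M$, a constant that does not depend on $k$.

Set $\Sigma'=0$ for partitions that are not good, and let $\bar\Sigma$ be the average of $\Sigma'$ over partitions. Then $\|\gamma-\bar\Sigma\|_1\le17\delta+o(1)$.

The Hoeffding component of $\Sigma'$ indexed by a set $A$ vanishes unless $A$ lies in one cell. For $|A|\ge2$ this has probability at most $(2/3)^k$. Applying Cauchy–Schwarz to each component gives $[\bar\Sigma]_Q^2\le(2/3)^kC_M$. Hence

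$$\operatorname{dist}(\gamma Q,\mathcal T_Q)\le17\delta+\sqrt{(2/3)^kC_M}+o(1).$$

For large $k$ this contradicts (A.8). ∎

### A.4 Proof of Lemma 3.2

Let the merged values be $u_1,u_2$ of feature $j$. Put $a=a(P'')$, and choose a product measure $Q$ with $\|P'-Q\|=d:=d(P')$. Let $\mu=P''(x_j=u_1,\ x_{-j}\in\cdot\,)$.

Restrict (3.1) to $\{x_j=u_1\}$. The observation that supplies feature $j$ also supplies a $p$-random set of the other features, where $p$ has density $2p$. Replacing the law of the second observation by $Q_{-j}$ gives $\|\mu K_2-\mu\|\le a+d$.

Write $\mu\wedge Q_{-j}=hQ_{-j}$ with $0\le h\le1$. Since $\mu\le P'_{-j}$, we have $\|\mu-hQ_{-j}\|\le d$. Therefore

$$\|K_2h-h\|_2^2\le\|K_2h-h\|_1\le a+3d.$$

On centered functions $K_2$ has norm at most $2/3$. Hence $\mu$ is within $\beta=d+3\sqrt{a+3d}$ of a multiple of $Q_{-j}$.

It follows that $P''$ is within $d+2\beta$ of $\rho\otimes Q_{-j}$ for some signed measure $\rho$. Replacing $\rho$ by $P''_j$ at most doubles the error. ∎

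### A.5 Reduction to finitely many values

Embed each $\Omega_j$ as a Borel subset of $\{0,1\}^{\mathbb N}$. Let $P^{(r)}$ be the coarsening that keeps the first $r$ bits of every feature. Hybrid sampling commutes with coarsening, so $a(P^{(r)})\le a(P)$ and $\operatorname{skew}_i(P^{(r)})\le\operatorname{skew}_i(P)$.

By compactness, the largest cylinder mass decreases to the largest atom. Thus $\kappa_i(P^{(r)})\to\kappa_i(P)$.

It remains to check that $d(P)\le\liminf_rd(P^{(r)})$. Extend optimal product measures for $P^{(r)}$ to product measures on the full sequence spaces. Take a weak limit $Q$ along a subsequence attaining the lower limit.

The limit is a product measure, and $2|P(E)-Q(E)|\le\liminf_rd(P^{(r)})$ for all cylinder events $E$. The same bound then holds for all Borel events. Finally, map each coordinate back to $\Omega_j$ by a Borel retraction. This fixes $P$ and does not increase the distance.

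Hence the lower bounds in Theorems 3.1 and 3.2 follow from the finite case. ∎
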